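# When Adam Breaks Muon: The Entrywise Scalings That Orthogonalized Momentum Tolerates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many recent optimizers apply adaptive entrywise weights before or after Muon's orthogonalization. Weights that are constant along rows or columns are known to preserve descent. We determine all weights that do. For positive matrices $P$ and $Q$, the direction $P\odot\operatorname{Orth}(Q\odot M)$ has nonnegative inner product with every $M$ if and only if the ratios $P_{ij}/Q_{ij}$ are the squared distances between two families of points in a Euclidean space. If this holds with a positive margin, every rule for choosing bounded weights attains the optimal deterministic and stochastic rates in the number of iterations. If it fails, the method with these weights diverges on a strongly convex quadratic with exact gradients. Sharp clamping thresholds follow. Scaling of SM3 type tolerates any condition number, scaling of Adafactor type tolerates $3+2\sqrt2$ in each factor, and unstructured scaling tolerates only $1+(2+o(1))/\sqrt r$, where $r$ is the smaller matrix dimension. The last threshold is also sharp for the weights that AdaMuon generates. AdaMuon itself can diverge, including with Newton–Schulz iterations.

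## 1. Introduction

Adaptive optimizers give each parameter its own stepsize. In vector methods this never reverses the direction of progress. Adam (Kingma and Ba, 2015) moves against $W\odot M$, where $M$ is the momentum, $W$ holds positive weights, and $\odot$ is the entrywise product. Whatever the weights are, $\langle M,W\odot M\rangle\ge0$.

Muon (Jordan et al., 2024) treats the momentum as a matrix $M\in\mathbb R^{m\times n}$. Let $r=\min\{m,n\}$, and let $M=U\Sigma V^T$ be a singular value decomposition with $\Sigma\in\mathbb R^{r\times r}$. Muon moves against
$$\operatorname{Orth}(M):=UV^T,$$
and its analysis rests on the identity $\langle M,\operatorname{Orth}(M)\rangle=\|M\|_*$. The individual products $M_{ij}\operatorname{Orth}(M)_{ij}$ can be negative, so reweighting them may change the sign of the sum.

Zhang, Liu and Schaeffer (2026) overcome this difficulty for column weights. Their optimizer NAMO-D combines two ingredients. The first is the inequality
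$$\langle M,\operatorname{Orth}(M)D\rangle\ge\Big(\min_j D_{jj}\Big)\|M\|_*\qquad\text{for diagonal }D\succeq0. \tag{1}$$
The second is a clamp that keeps the weights within a fixed factor of their mean. Since (1) holds for every $M$, the weights may depend on the current stochastic gradient.

In this work we use these two ingredients on a different question: *which entrywise weights can be combined with orthogonalization at all?* We find the best constant in (1) for an arbitrary weight matrix, and then compute how tight a clamp each type of weight needs.

### 1.1 Related work

AdaMuon (Si et al., 2025) applies entrywise second-moment weights after orthogonalization, and NorMuon (Li et al., 2025) applies row weights. Zhang et al. (2026) note that both were proposed without convergence guarantees. Variance-adaptive Muon (Li et al., 2026) and MuonEq (Chang et al., 2026) rescale before orthogonalization. Veprikov et al. (2025) use equal weights before and after, which gives steepest descent in a weighted norm. Gratton and Toint (2026) analyze several adaptive methods and Muon in one framework. To our knowledge, no earlier work gives a necessary and sufficient condition on the weights or a sharp clamping threshold.

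Known failures of Adam (Reddi et al., 2018) and of Muon (Do et al., 2026; Parshakova et al., 2026) use varying losses, noise or nonsmoothness. The closest negative result is that of Smirnova and Kravatskiy (2026), who show that taking entrywise signs before or after orthogonalization can cause ascent on a linear function. AdaMuon with a constant gradient and no stabilizer is such a sign method, so the mechanism behind our Theorem 10 is theirs. Theorems 5–9 go beyond individual counterexamples and locate the boundary between convergence and divergence.

Our characterization has a counterpart in operator theory. Squared distances generate contractive semigroups of Schur multipliers (Schoenberg, 1938; Arhancet, 2013), and contractivity corresponds to an infinitesimal inequality (Lumer and Phillips, 1961). Theorem 5 can be viewed as a finite-dimensional form of these facts, and we prove it directly. The threshold in Theorem 8(b) is the one Strang (1962) found for positivity of Jordan products. The momentum estimate in Theorem 6 follows Cutkosky and Mehta (2020).

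### 1.2 Contributions and Organization

We identify the best constant in (1) for general weights as the value of a semidefinite program. A positive value gives convergence for arbitrary adaptive rules, and a negative value gives divergence for fixed weights. For weights applied after orthogonalization we obtain the following thresholds.

| Weights $W_{ij}$ | Example | Tolerated ratio of largest to smallest weight |
|---|---|---|
| $b_j$ | NAMO-D | any (known) |
| $\max\{a_i,b_j\}$ | SM3 type | any |
| $a_ib_j$ | Adafactor type | $(\sqrt{\kappa_a}-1)(\sqrt{\kappa_b}-1)<2$, with one ratio per factor |
| unstructured | AdaMuon | $1+(2+o(1))/\sqrt r$ |

Section 2 defines the methods. Section 3 gives the general theory, Section 4 treats AdaMuon, and Section 5 concludes. Complete proofs are in Appendices A–G.

## 2. Algorithms: Weighted Muon and AdaMuon

We minimize $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$, with $r\ge2$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. We write $\oslash$ for entrywise division, $J$ for the all-ones matrix and $\mathbf 1$ for the all-ones vector. A matrix is *positive* if all its entries are. The map $\operatorname{Orth}$ is uniquely defined and continuous at matrices of rank $r$. At other matrices, any decomposition of the form above may be used.

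**Assumption 1.** We have $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2$ for all $\Theta,\Theta'$, and $\mathcal L(\Theta_0)-\inf\mathcal L\le\Delta$, where $L,\Delta>0$.

**Assumption 2.** Conditionally on the past, $G_t-\nabla\mathcal L(\Theta_{t-1})$ has mean zero and expected squared Frobenius norm at most $\sigma^2$.

**Algorithm 1 (Weighted Muon).** Fix $\mu\in[0,1)$ and set $M_0=0$. For $t=1,2,\dots$:

1. Obtain $G_t$ at $\Theta_{t-1}$ and set $M_t=\mu M_{t-1}+(1-\mu)G_t$.
2. Choose positive matrices $P_t,Q_t$, which may depend on $G_1,\dots,G_t$.
3. Set $U_t=P_t\odot\operatorname{Orth}(Q_t\odot M_t)$ and $\Theta_t=\Theta_{t-1}-\eta_tU_t$.

For a positive matrix $W$ with mean entry $\bar w$ and $c\in(0,1]$, let $\operatorname{clamp}_c(W)$ project each entry onto $[c\bar w,\bar w/c]$. This is the clamp of NAMO-D, and it bounds the ratio of any two entries by $c^{-2}$. We let $\operatorname{clamp}_0$ be the identity.

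**Algorithm 2 (AdaMuon with an optional clamp).** Fix $\mu,\beta\in[0,1)$, $c\in[0,1]$ and stabilizers $\epsilon_t>0$. Set $M_0=V_0=0$. For $t=1,2,\dots$:

1. Update $M_t$ as above and set $O_t=\operatorname{Orth}(M_t)$.
2. Set $V_t=\beta V_{t-1}+(1-\beta)O_t\odot O_t$ and $\hat V_t=V_t/(1-\beta^t)$.
3. Set $\tilde W_t=\operatorname{clamp}_c\big(J\oslash(\sqrt{\hat V_t}+\epsilon_tJ)\big)$, with an entrywise square root.
4. Set $U_t=\sqrt r\,(\tilde W_t\odot O_t)/\|\tilde W_t\odot O_t\|_F$ and $\Theta_t=\Theta_{t-1}-\eta_tU_t$.

AdaMuon corresponds to $c=0$, with a constant absorbed in the learning rate. Omitting the bias correction amounts to taking $\epsilon_t=\epsilon/\sqrt{1-\beta^t}$. A later version of AdaMuon orthogonalizes the entrywise sign of $M_t$ in step 1. We call it the *sign variant*.

Writing $N=Q\odot M$ and $W=P\oslash Q$ gives
$$\langle M,P\odot\operatorname{Orth}(Q\odot M)\rangle=\langle N,W\odot\operatorname{Orth}(N)\rangle. \tag{2}$$
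Thus only the ratio $W$ decides whether descent is preserved.

**Definition 3.** The *margin* of $W\in\mathbb R^{m\times n}$ is
$$\delta(W):=\inf_{\operatorname{rank}M=r}\frac{\langle M,W\odot\operatorname{Orth}(M)\rangle}{\|M\|_*}.$$

Our negative results use ridge regression with one observation.

**Definition 4.** A method *diverges* if there are a matrix $A$, a number $\rho>0$ and an open set $\Omega\ni0$ with the following property. Run the method with exact gradients on
$$\mathcal L(\Theta)=\tfrac12\big(1+\langle A,\Theta\rangle\big)^2+\tfrac\rho2\|\Theta\|_F^2. \tag{3}$$
Use any $\Theta_0\in\Omega$, any momentum coefficients in $[0,1)$, and any learning rates $\eta_t>0$, even adaptively chosen ones. Then $\inf_t\|\nabla\mathcal L(\Theta_t)\|_F>0$, and $\mathcal L(\Theta_t)\to\infty$ whenever $\sum_t\eta_t=\infty$.

## 3. Convergence Analysis

Section 3.1 treats general weights, and Section 3.2 evaluates the margin for the standard families. Each theorem is followed by a sketch and a reference to its full proof. Throughout,
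$$\mathcal D:=\Big\{\big(\|x_i-y_j\|^2\big)_{i\le m,\,j\le n}\ :\ x_i,y_j\in\mathbb R^k,\ k\ge1\Big\}.$$

### 3.1 Analysis of general weights

**Theorem 5 (Weights that preserve descent).** For every $W\in\mathbb R^{m\times n}$,
$$\delta(W)=\max\{s\in\mathbb R: W-sJ\in\mathcal D\}.$$
Moreover, $\delta(W)\ge0$ if and only if $W\in\mathcal D$.

**Proof sketch.** The worst matrices $M$ are nearly of rank one (Lemma 11). The limiting products $M\odot\operatorname{Orth}(M)$ are edge weights of bipartite graphs with positive semidefinite Laplacians (Step 2). Conversely, every such graph gives an upper bound on the margin (Step 3). These graphs form the dual cone of $\mathcal D$. See Appendix B. ∎

The constraint is linear in the Gram matrix of the points, so $\delta(W)$ is the value of a semidefinite program of order $m+n$. Placing all $x_i$ at the origin recovers (1).

**Theorem 6 (A positive margin gives convergence).** Let Assumptions 1 and 2 hold. Suppose that almost surely, for every $t$, the entries of $P_t$ are at most 1, the entries of $Q_t$ are at least 1, and $\delta(P_t\oslash Q_t)\ge\delta>0$. Set
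$$(B,\chi)=\begin{cases}(2,\ 2/\delta)&\text{if }Q_t\equiv J,\\ (1,\ 2/\delta)&\text{if }P_t\equiv J,\\ (\sqrt r,\ r/\delta)&\text{in general.}\end{cases}$$
If $\mu\le1-1/T$ and $\eta_t=B^{-1}\sqrt{(1-\mu)\Delta/(LT)}$, then Algorithm 1 satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\Theta_{t-1})\|_*\le\chi\left(7\sqrt{\frac{L\Delta}{(1-\mu)T}}+2\sigma\sqrt{r(1-\mu)}\right). \tag{4}$$

**Proof sketch.** The margin bounds $\langle M_t,U_t\rangle$ from below. The points in Theorem 5 also show that entrywise multiplication by $P_t\oslash Q_t$ at most doubles the spectral and nuclear norms (Lemma 12). Both facts hold on every sample path, so the usual momentum estimate applies. See Appendix C. ∎

The constant 1 in the bounds on $P_t$ and $Q_t$ is a normalization. For $\sigma=0$ and fixed $\mu$, the rate is $O(T^{-1/2})$. With noise and $1-\mu=T^{-1/2}$, it is $O(T^{-1/4})$. Both orders in $T$ are optimal (Carmon et al., 2020; Arjevani et al., 2023). When weights are applied only before or only after orthogonalization, their cost $2/\delta$ has no further dimension factor.

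**Theorem 7 (A negative margin gives divergence).** If $P,Q$ are positive and $\delta(P\oslash Q)<0$, then Algorithm 1 with $P_t\equiv P$ and $Q_t\equiv Q$ diverges.

**Proof sketch.** Some matrix $A$ produces an ascent step, as does every matrix in a narrow cone around $A$. For small $\rho$, such steps keep the gradient of (3) in that cone (Lemma 13). See Appendix D. ∎

### 3.2 Analysis of structured and unstructured weights

**Theorem 8 (Clamping thresholds).**

**(a)** For a matrix $W$, the following are equivalent:

- In every $2\times2$ submatrix of $W$, the largest entry occurs at least twice.
- For every positive nondecreasing function $\varphi$, applied entrywise, $\delta(\varphi(W))\ge0$.

In that case $\delta(\varphi(W))=\min_{ij}\varphi(W_{ij})$.

**(b)** Let $W=ab^T$ for positive vectors $a,b$. Put $\kappa_a=\max_i a_i/\min_i a_i$, and define $\kappa_b$ likewise. Then $\delta(W)$ has the same sign as
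$$2-(\sqrt{\kappa_a}-1)(\sqrt{\kappa_b}-1).$$

**(c)** There is a number $\nu=\nu(m,n)\le\sqrt r$ such that, for all $\kappa\ge1$,
$$\min\{\delta(W):1\le W_{ij}\le\kappa\}=\tfrac12\big((\kappa+1)-(\kappa-1)\nu\big).$$
We have $\nu=\sqrt r$ when $r$ is a power of 4, and $\nu/\sqrt r\to1$ as $r\to\infty$.

**(d)** Let the entries of $W$ be independent draws from a fixed bounded distribution with positive variance. There is $c_0>0$ such that $\delta(W)\le-c_0\sqrt r$ with probability tending to 1 as $r\to\infty$.

**Proof sketch.** In (a), the indicator of each upper level set of $W$ lies in $\mathcal D$. In (b), Lemma 11 compares a product of means with a product of standard deviations. In (c), Cauchy–Schwarz gives the upper bound and Hadamard matrices show that it is sharp. Part (d) uses the large nuclear norm of a centered random matrix. See Appendix E. ∎

Part (a) covers $W_{ij}=\max\{a_i,b_j\}$, because the maximum of a $2\times2$ submatrix fills a row or a column. These are the weights of the basic SM3 rule (Anil et al., 2019), whose second moment is the minimum of a row statistic and a column statistic. Clamp such weights with any $c\in(0,1]$ and divide by the largest entry. Theorem 6 then applies with $\chi=2/c^2$, for every matrix size and all positive statistics $a,b$. This gives an extension of (1) to both rows and columns with the same constant.

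Part (b) covers the product weights of Adafactor (Shazeer and Stern, 2018). For $\kappa_a=\kappa_b$, the threshold is $3+2\sqrt2\approx5.83$. Part (c) gives the threshold $(\nu+1)/(\nu-1)$, and part (d) shows that a negative margin is typical of large unstructured weights. The families in (b) and (c) are closed under reciprocals, up to scale, so their thresholds also hold for weights applied before orthogonalization.

## 4. Application to AdaMuon

Theorem 8 allows arbitrary weights, whereas AdaMuon computes its weights from its own updates. This restriction gains almost nothing.

**Theorem 9 (The clamping threshold of AdaMuon).** Let $\kappa=c^{-2}$, with $\kappa=\infty$ for $c=0$.

**(a)** Let Assumptions 1 and 2 hold, and let $\kappa<\frac{\sqrt r+1}{\sqrt r-1}$. If $\mu\le1-1/T$ and $\eta_t=(2\kappa)^{-1}\sqrt{(1-\mu)\Delta/(LT)}$, then Algorithm 2 satisfies (4) with
$$\chi=\frac{4\kappa^2}{(\kappa+1)-(\kappa-1)\sqrt r}.$$

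**(b)** Let $m=n=r\ge64$ be a power of 4, and put $\nu_r=\sqrt r-2/\sqrt r$. If $\kappa>\frac{\nu_r+1}{\nu_r-1}$ and all $\epsilon_t\le1/(4\sqrt r)$, then Algorithm 2 diverges.

**Proof sketch.** Part (a) follows from Theorems 6 and 8(c). For (b), we reflect a Hadamard matrix to obtain an orthogonal matrix that fixes $\mathbf 1$ and whose negative entries are slightly smaller in magnitude than its positive entries. AdaMuon gives the negative entries more weight, which reverses the sum of all entries. See Appendix F. ∎

The two thresholds differ by $O(r^{-3/2})$. For a $1024\times1024$ layer, the method converges on every admissible problem when $c\ge0.9693$ and diverges when $c\le0.9691$.

Implementations orthogonalize approximately. Call $\Phi$ an *approximate orthogonalization* if
$$\Phi(M)=U\,\phi(\Sigma/\|M\|_F)\,V^T,$$
where $\phi$ is continuous, $\phi(0)=0$, and $\phi$ maps $[1/256,1]$ into $[1/2,3/2]$. Muon's five Newton–Schulz steps have this form, as verified in Appendix G.

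**Theorem 10 (AdaMuon as implemented).** Let $c=0$, and use either exact or approximate orthogonalization. Algorithm 2 diverges on $64\times64$ matrices when all $\epsilon_t\le10^{-3}$. The sign variant diverges on $8\times8$ matrices for all positive stabilizers.

**Proof sketch.** We give two explicit matrices for which the relevant signs survive the approximation, and apply Lemma 13. See Appendix G. ∎

Decoupled weight decay does not repair these examples. From $\Theta_0=0$, the loss still never falls below its initial value (Lemma 13).

## 5. Conclusions and Future Work

Entrywise weights preserve descent under orthogonalization exactly when their ratio is a matrix of squared distances. Maxima of row and column weights tolerate any clamp, products tolerate a constant one, and AdaMuon's weights must be nearly constant on large layers.

These are worst-case statements and do not contradict AdaMuon's reported empirical performance. The convergence bounds assume exact orthogonalization, and we do not classify the dynamics at margin exactly zero. An adaptive rule that visits weights of negative margin only occasionally may also converge. Measuring the margin and the realized alignment during training would show how close practical runs come to this boundary.

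## Appendix A. Useful Lemmata

The first lemma removes the map $\operatorname{Orth}$ from the definition of the margin. Define the compact set
$$\mathcal T:=\{(p,q,K)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^{m\times n}:\ \|p\|=\|q\|=1,\ \|K\|_2\le1,\ Kq=p\}.$$

**Lemma 11.** For unit vectors $p,q$, we have $(p,q,K)\in\mathcal T$ if and only if
$$K=pq^T+K',\qquad\|K'\|_2\le1,\quad K'q=0,\quad K'^Tp=0. \tag{5}$$
Moreover,
$$\delta(W)=\min_{(p,q,K)\in\mathcal T}p^T(W\odot K)q, \tag{6}$$
and $\langle M,W\odot\operatorname{Orth}(M)\rangle\ge\delta(W)\|M\|_*$ for matrices $M$ of any rank.

*Proof.* If $(p,q,K)\in\mathcal T$, then $\langle K^Tp,q\rangle=1$ and $\|K^Tp\|\le1$, so $K^Tp=q$. Hence $K'=K(I-qq^T)$ satisfies (5). Conversely, a matrix of the form (5) maps $q$ to $p$ and maps $q^\perp$ contractively into $p^\perp$, so the triple is in $\mathcal T$.

Let $\delta'$ be the minimum in (6). Write $M=\sum_\ell s_\ell u_\ell v_\ell^T$ and $O=\operatorname{Orth}(M)=\sum_\ell u_\ell v_\ell^T$. Each $(u_\ell,v_\ell,O)$ lies in $\mathcal T$, so
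$$\langle M,W\odot O\rangle=\sum_\ell s_\ell\,u_\ell^T(W\odot O)v_\ell\ge\delta'\|M\|_*.$$

It remains to prove $\delta(W)\le\delta'$. Fix minimizing vectors $p,q$. The objective is affine in $K'$, which we view as an $(m-1)\times(n-1)$ matrix from $q^\perp$ to $p^\perp$. A linear function $\langle Z,\cdot\rangle$ attains its minimum over the spectral unit ball at $-\operatorname{Orth}(Z)$. We may therefore take all $r-1$ singular values of $K'$ equal to 1.

For $s>0$, the matrix $M_s=pq^T+sK$ then has rank $r$, orthogonalization $K$, and nuclear norm $1+sr$. Letting $s\to0$ in Definition 3 gives $\delta(W)\le\delta'$. ∎

The next lemma is used in Theorem 6.

**Lemma 12.** If $W\in\mathcal D$ has entries at most 1, then $\|W\odot X\|_2\le2\|X\|_2$ and $\|W\odot X\|_*\le2\|X\|_*$ for every $X$.

*Proof.* Write $W_{ij}=\|x_i-y_j\|^2$. Place the origin at the center of the smallest ball containing the $x_i$, and let $R$ be its radius. The center lies in the convex hull of the points on the boundary, since otherwise a small move toward that hull would reduce the radius. Thus $\sum_i\lambda_ix_i=0$ for probabilities $\lambda_i$ supported on points of norm $R$. For each $j$,
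$$R^2+\|y_j\|^2=\sum_i\lambda_iW_{ij}\le1.$$
Put $R'=\max_j\|y_j\|$. Let $x^{(k)}\in\mathbb R^m$ and $y^{(k)}\in\mathbb R^n$ list the $k$-th coordinates of the points. For unit vectors $u,v$,
$$u^T(W\odot X)v=\sum_{ij}u_i\|x_i\|^2X_{ij}v_j+\sum_{ij}u_iX_{ij}\|y_j\|^2v_j-2\sum_k(u\odot x^{(k)})^TX(v\odot y^{(k)}).$$
We have $\sum_k\|u\odot x^{(k)}\|^2\le R^2$ and $\sum_k\|v\odot y^{(k)}\|^2\le R'^2$. By Cauchy–Schwarz, the right side is at most $(R+R')^2\|X\|_2\le2\|X\|_2$. The nuclear bound follows by duality, because $X\mapsto W\odot X$ is self-adjoint. ∎

The last lemma is used in all the divergence results.

**Lemma 13.** Let $0<\tau\le\|A\|_F/2$ and
$$\mathcal K_\tau(A):=\{sX:s>0,\ \|X-A\|_F\le\tau\}.$$
Suppose there are $\gamma,u>0$, independent of $t$ and of the momentum coefficients, such that
$$M_1,\dots,M_t\in\mathcal K_\tau(A)\quad\Longrightarrow\quad\langle A,U_t\rangle\le-\gamma\|U_t\|_F\ \text{ and }\ \|U_t\|_F\ge u. \tag{7}$$
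Then the method diverges, with $\rho=\gamma\tau$. If the update is changed to $\Theta_t=d_t\Theta_{t-1}-\eta_tU_t$ with $d_t\in[0,1]$ and $\Theta_0=0$, then $\mathcal L(\Theta_t)\ge\mathcal L(0)$ for all $t$.

*Proof.* Write $e(\Theta)=1+\langle A,\Theta\rangle$ and $\Omega=\{\Theta:\gamma\|\Theta\|_F<e(\Theta)\}$. This set is open and convex, and it contains 0. For $\Theta\in\Omega$,
$$\nabla\mathcal L(\Theta)=e(\Theta)\big(A+\rho\Theta/e(\Theta)\big),\qquad\|\rho\Theta/e(\Theta)\|_F<\tau.$$
So the gradient lies in $\mathcal K_\tau(A)$ and has norm at least $e(\Theta)\|A\|_F/2$.

Suppose $\Theta_0,\dots,\Theta_{t-1}\in\Omega$. Since $\mathcal K_\tau(A)$ is a convex cone, it contains $M_1,\dots,M_t$. By (7),
$$e(\Theta_t)\ge e(\Theta_{t-1})+\gamma\eta_t\|U_t\|_F>\gamma\|\Theta_{t-1}\|_F+\gamma\eta_t\|U_t\|_F\ge\gamma\|\Theta_t\|_F.$$
By induction all iterates lie in $\Omega$, and $e(\Theta_t)\ge e(\Theta_0)+\gamma u\sum_{s\le t}\eta_s$. This gives both conclusions in Definition 4.

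With weight decay, $d_t\Theta_{t-1}\in\Omega$ by convexity, so the iterates again stay in $\Omega$. Also $\langle A,\Theta_t\rangle\ge d_t\langle A,\Theta_{t-1}\rangle\ge0$. Hence $\mathcal L(\Theta_t)\ge1/2=\mathcal L(0)$. ∎

## Appendix B. Proof of Theorem 5

**Step 1: $\mathcal D$ is a closed convex cone.** Scaling the points gives nonnegative multiples, and concatenating coordinates gives sums.

Consider a convergent sequence in $\mathcal D$. Represent each member by points in $\mathbb R^{m+n}$ with $y_1=0$. Then $\|x_i\|=\sqrt{W_{i1}}$ and $\|y_j\|\le\sqrt{W_{11}}+\sqrt{W_{1j}}$ stay bounded. A convergent subsequence of these configurations represents the limit.

**Step 2: Members of $\mathcal D$ have nonnegative margin.** Fix $(p,q,K)\in\mathcal T$ and put $C_{ij}=p_iK_{ij}q_j$. Since $Kq=p$ and $K^Tp=q$, the row sums of $C$ are $p_i^2$ and its column sums are $q_j^2$. For $x\in\mathbb R^m$ and $y\in\mathbb R^n$,
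$$\sum_{ij}C_{ij}(x_i-y_j)^2=\|p\odot x\|^2+\|q\odot y\|^2-2(p\odot x)^TK(q\odot y)\ge0.$$
Summing over the coordinates of the points gives $p^T(W\odot K)q=\langle C,W\rangle\ge0$ for $W\in\mathcal D$. By (6), $\delta(W)\ge0$.

**Step 3: All other matrices have negative margin.** Let $W\notin\mathcal D$. By Step 1 and separation, some $C$ satisfies $\langle C,W\rangle<0$ and $\langle C,D\rangle\ge0$ for all $D\in\mathcal D$. Let $a_i$ and $b_j$ be its row and column sums. One-dimensional configurations give
$$\sum_ia_ix_i^2+\sum_jb_jy_j^2-2x^TCy\ge0\qquad\text{for all }x,y. \tag{8}$$
Thus $a_i,b_j\ge0$. If $a_i=0$, the left side is affine in $x_i$, so row $i$ of $C$ vanishes. The same holds for columns. Since $C\ne0$, we may rescale it so that $\sum_ia_i=\sum_jb_j=1$.

Set $p_i=\sqrt{a_i}$ and $q_j=\sqrt{b_j}$. Put $K_{ij}=C_{ij}/(p_iq_j)$ when $p_iq_j>0$, and $K_{ij}=0$ otherwise. Then $C_{ij}=p_iK_{ij}q_j$ for all $i,j$, and $Kq=p$.

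In (8), substitute $x_i=u_i/p_i$ and $y_j=v_j/q_j$, using zero where the denominator vanishes. This gives $2u^TKv\le\|u\|^2+\|v\|^2$, so $\|K\|_2\le1$. Hence $(p,q,K)\in\mathcal T$ and $\delta(W)\le\langle C,W\rangle<0$.

**Step 4: The exact value.** Since $\langle M,\operatorname{Orth}(M)\rangle=\|M\|_*$, we have $\delta(W-sJ)=\delta(W)-s$. By Steps 2 and 3, $W-sJ\in\mathcal D$ if and only if $s\le\delta(W)$. ∎

## Appendix C. Proof of Theorem 6

**Step 1: Alignment and size of the update.** Put $Z_t=U_t/B$. We claim that
$$\|Z_t\|_2\le1,\qquad\langle M_t,Z_t\rangle\ge\|M_t\|_*/\chi. \tag{9}$$
Let $W_t=P_t\oslash Q_t$ and $N_t=Q_t\odot M_t$. The entries of $W_t$ are at most 1, and $W_t\in\mathcal D$ by Theorem 5. By (2) and Lemma 11, $\langle M_t,U_t\rangle\ge\delta\|N_t\|_*$.

- If $Q_t=J$, then $N_t=M_t$, and Lemma 12 gives $\|U_t\|_2\le2$.
- If $P_t=J$, then $\|U_t\|_2=1$, and Lemma 12 gives $\|M_t\|_*=\|W_t\odot N_t\|_*\le2\|N_t\|_*$.
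- In general, $\|U_t\|_2\le\|U_t\|_F\le\sqrt r$ and $\|N_t\|_*\ge\|N_t\|_F\ge\|M_t\|_F\ge\|M_t\|_*/\sqrt r$.

Each case yields (9). Theorem 5 also gives $\delta\le\min_{ij}(W_t)_{ij}\le1$, so $\chi\ge1$.

**Step 2: Descent.** Write $h=B\eta_t$, $\nabla_t=\nabla\mathcal L(\Theta_{t-1})$ and $E_t=M_t-\nabla_t$. By (9),
$$\langle\nabla_t,Z_t\rangle\ge\|M_t\|_*/\chi-\|E_t\|_*\ge\|\nabla_t\|_*/\chi-2\|E_t\|_*.$$
Assumption 1 gives $\mathcal L(\Theta_t)\le\mathcal L(\Theta_{t-1})-h\langle\nabla_t,Z_t\rangle+Lh^2/2$. Summing,
$$\frac1{\chi T}\sum_{t=1}^T\mathbb E\|\nabla_t\|_*\le\frac{\Delta}{hT}+\frac{Lh}2+\frac2T\sum_{t=1}^T\mathbb E\|E_t\|_*. \tag{10}$$

**Step 3: The momentum error.** Put $a=1-\mu$ and $\xi_t=G_t-\nabla_t$. Unrolling the recursion gives
$$E_t=-\mu^t\nabla_1+\sum_{s=2}^t\mu^{t-s+1}(\nabla_{s-1}-\nabla_s)+a\sum_{s=1}^t\mu^{t-s}\xi_s.$$
A step of length $\|\nabla_1\|_*/L$ along $-\operatorname{Orth}(\nabla_1)$ decreases the loss by at least $\|\nabla_1\|_*^2/(2L)$. Hence $\|\nabla_1\|_*\le\sqrt{2L\Delta}$.

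The middle sum has nuclear norm at most $Lh/a$. The $\xi_s$ are martingale differences, so the last term has expected squared Frobenius norm at most $a^2\sigma^2/(1-\mu^2)\le a\sigma^2$. Therefore
$$\frac1T\sum_{t=1}^T\mathbb E\|E_t\|_*\le\frac{\sqrt{2L\Delta}}{aT}+\frac{Lh}a+\sigma\sqrt{ra}.$$

**Step 4: The rate.** The choice $h=\sqrt{a\Delta/(LT)}$ gives $\Delta/(hT)=Lh/a=\sqrt{L\Delta/(aT)}$. Since $a\le1$ and $aT\ge1$, the right side of (10) is at most
$$\big(1+\tfrac12+2+2\sqrt2\big)\sqrt{L\Delta/(aT)}+2\sigma\sqrt{ra}.$$
This proves (4). ∎

## Appendix D. Proof of Theorem 7

**Step 1: An ascent step.** Let $W=P\oslash Q$. Choose $N$ of rank $r$ with $\langle N,W\odot\operatorname{Orth}(N)\rangle<0$, and put $A=N\oslash Q$. By (2), the map $U(M)=P\odot\operatorname{Orth}(Q\odot M)$ satisfies $\langle A,U(A)\rangle<0$.

**Step 2: A cone of ascent steps.** The map $U$ is continuous at $A$. Near $A$, it is unchanged by positive scaling of its argument. Hence there are $\gamma>0$ and $0<\tau\le\|A\|_F/2$ such that $\langle A,U(M)\rangle\le-\gamma\|U(M)\|_F$ on $\mathcal K_\tau(A)$. Also $\|U(M)\|_F\ge\sqrt r\min_{ij}P_{ij}$. Lemma 13 applies. ∎

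## Appendix E. Proof of Theorem 8

**Step 1: Part (a).** Assume the condition on submatrices. For a threshold $s$, join row $i$ to column $j$ when $W_{ij}\le s$. If three entries of a $2\times2$ submatrix are at most $s$, so is the fourth. Thus the endpoints of every path of length three are adjacent. Shortening paths shows that a row and a column are adjacent whenever they are in the same component.

Assign mutually orthogonal vectors of norm $1/\sqrt2$ to the components, and give each vertex the vector of its component. The squared distances form the indicator matrix of $\{W_{ij}>s\}$, which is therefore in $\mathcal D$.

Put $w=\min_{ij}\varphi(W_{ij})$. The matrix $\varphi(W)-wJ$ is a nonnegative combination of finitely many such indicators, so $\delta(\varphi(W))\ge w$. The reverse inequality holds because members of $\mathcal D$ have nonnegative entries.

Conversely, suppose $W_{ij}$ is the unique maximum on rows $i,k$ and columns $j,l$. Let $\varphi$ equal 10 on $[W_{ij},\infty)$ and 1 elsewhere. If $\varphi(W)\in\mathcal D$, then
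$$\sqrt{10}=\|x_i-y_j\|\le\|x_i-y_l\|+\|y_l-x_k\|+\|x_k-y_j\|=3,$$
which is false. So $\delta(\varphi(W))<0$.

**Step 2: Part (b).** For a unit vector $p$, let $m_a$ and $s_a$ be the mean and standard deviation of the values $a_i$ under the probabilities $p_i^2$. Then $a\odot p=m_ap+p'$, where $p'\perp p$ and $\|p'\|=s_a$. Likewise $b\odot q=m_bq+q'$. By (5),
$$p^T(W\odot K)q=(a\odot p)^TK(b\odot q)=m_am_b+p'^TK'q'.$$
Minimizing over $K'$ gives $\delta(W)=\min_{p,q}(m_am_b-s_as_b)$.

Averaging $(a_{\max}-a_i)(a_i-a_{\min})\ge0$ yields
$$s_a^2\le(a_{\max}-m_a)(m_a-a_{\min}),$$
with equality for distributions supported on the extreme values. Divide by $m_a^2$ and maximize the resulting quadratic in $1/m_a$. This gives
$$\max_p\frac{s_a}{m_a}=\frac{\kappa_a-1}{2\sqrt{\kappa_a}},$$
and the same formula holds for $b$. With $x=\sqrt{\kappa_a}$ and $y=\sqrt{\kappa_b}$, the margin therefore has the sign of
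$$4xy-(x^2-1)(y^2-1)=\big(2-(x-1)(y-1)\big)(x+y+xy-1).$$
The last factor is positive.

**Step 3: The formula in part (c).** Define $\nu=\max_{\mathcal T}\sum_{ij}|p_iK_{ij}q_j|$. For a fixed triple, the numbers $C_{ij}=p_iK_{ij}q_j$ sum to 1. The minimum of $\langle C,W\rangle$ over $1\le W_{ij}\le\kappa$ puts weight $\kappa$ on the negative entries and weight 1 elsewhere. Its value is
$$\tfrac12\Big((\kappa+1)-(\kappa-1)\sum_{ij}|C_{ij}|\Big).$$
Minimizing over $\mathcal T$ proves the formula. Cauchy–Schwarz gives $\sum_{ij}|C_{ij}|\le\|pq^T\|_F\|K\|_F\le\sqrt r$.

**Step 4: Sharpness in part (c).** A triple of size $h\times h$ with $h\le r$ can be padded with zeros. Take $p=q=\mathbf 1/\sqrt h$. For $h=4^k$, the Kronecker power
$$H=(J_4-2I_4)^{\otimes k} \tag{11}$$
is symmetric, has entries $\pm1$, and satisfies $H^2=hI$ and $H\mathbf 1=\sqrt h\,\mathbf 1$. Taking $K=H/\sqrt h$ gives $\nu\ge\sqrt h$.

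Now let $H$ be any Hadamard matrix of order $h\le r$. Choose a reflection $R$, or the identity, such that $K=RH/\sqrt h$ maps $q$ to $p$. Since $\|K-H/\sqrt h\|_F\le2$, Cauchy–Schwarz gives $\nu\ge\sqrt h-2$.

Kronecker products give Hadamard matrices of all orders $2^i12^j$. The ratio of consecutive such orders tends to 1, because $\log12/\log2$ is irrational. Hence $\nu/\sqrt r\to1$.

**Step 5: Part (d).** Take $p=\mathbf 1/\sqrt m$ and $q=\mathbf 1/\sqrt n$, and put $W^\circ=(I-pp^T)W(I-qq^T)$. Minimizing over $K'$ in (6) gives
$$\delta(W)\le\bar w-\|W^\circ\|_*/\sqrt{mn}.$$
Let $Z=W-\mathbb EW$, and let $v>0$ be the variance of an entry. With probability tending to 1,
$$\|Z\|_F^2\ge vmn/2,\qquad\|Z\|_2\le C_0\sqrt{\max\{m,n\}},$$
where $C_0$ depends only on the distribution. The first bound is the law of large numbers. The second is the operator norm bound for independent centered bounded entries (Vershynin, 2018, Theorem 4.4.5).

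We have $W^\circ=(I-pp^T)Z(I-qq^T)$. This differs from $Z$ by two matrices of rank at most one, each of norm at most $\|Z\|_2$. Since $\|Z\|_*\ge\|Z\|_F^2/\|Z\|_2$,
$$\frac{\|W^\circ\|_*}{\sqrt{mn}}\ge\frac{v\sqrt r}{2C_0}-\frac{2C_0}{\sqrt r}.$$
The claim follows because $\bar w$ is bounded. ∎

## Appendix F. Proof of Theorem 9

**Step 1: Convergence.** Algorithm 2 is Algorithm 1 with $Q_t=J$ and $P_t=\sqrt r\,\tilde W_t/\|\tilde W_t\odot O_t\|_F$. Any two entries of $P_t$ have ratio at most $\kappa$. Since $\|O_t\|_F=\sqrt r$, all its entries lie in $[1/\kappa,\kappa]$. By Theorem 8(c) and positive homogeneity of the margin,
$$\delta(P_t/\kappa)\ge\frac{(\kappa+1)-(\kappa-1)\sqrt r}{2\kappa^2}>0.$$
Theorem 6, applied with weights $P_t/\kappa$ and learning rate $\kappa\eta_t$, proves (a).

**Step 2: An orthogonal matrix with two entry values.** For (b), take $H$ from (11) with $h=r$. Put $S=-H$, $z=2/\sqrt r\le1/4$, and
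$$O=\Big(I-\frac2rJ\Big)\frac S{\sqrt r}=\frac{S+zJ}{\sqrt r}.$$
This matrix is symmetric and orthogonal, and $O\mathbf 1=\mathbf 1$. A fraction $(1-z/2)/2$ of its entries equal $(1+z)/\sqrt r$, and the rest equal $-(1-z)/\sqrt r$. Also
$$\frac1r\sum_{ij}O_{ij}=1,\qquad\frac1r\sum_{ij}|O_{ij}|=\frac{\langle S,O\rangle}r=\nu_r. \tag{12}$$
For $s>0$, the matrix $A=O+sJ/r=O(I+sJ/r)$ has full rank and $\operatorname{Orth}(A)=O$.

**Step 3: The weights at $O$.** Suppose $\hat V_t=O\odot O$ and the stabilizer is $\epsilon\in[0,1/(4\sqrt r)]$. Put $z'=z/(1+\epsilon\sqrt r)\in[0.8z,z]$. Up to a common factor, the unclamped weights are $1-z'$ on positive entries and $1+z'$ on negative entries. Their mean is $\bar w=1+zz'/2$. After clamping, their ratio is
$$k(\epsilon)=\min\Big\{\frac{1+z'}{\bar w},\sqrt\kappa\Big\}\cdot\min\Big\{\frac{\bar w}{1-z'},\sqrt\kappa\Big\}.$$
Let $\kappa_r=(\nu_r+1)/(\nu_r-1)$ and $y=1/\nu_r=z/(2-z^2)\le0.52z$. Then $\sqrt{\kappa_r}\le1/(1-y)$, and
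$$(1+z')(1-y)-\bar w=z'(1-y-z/2)-y\ge0.8\cdot0.745\,z-0.52z>0.$$
Also $\bar w/(1-z')>1/(1-y)$, because $z'>y$. Finally, $\kappa>\kappa_r$ by assumption. Both factors in $k(\epsilon)$ thus exceed $\sqrt{\kappa_r}$, so $k(\epsilon)>\kappa_r$.

**Step 4: Ascent.** Scale the clamped weights $\tilde W$ so that their two values are 1 and $k(\epsilon)$. By (12),
$$\langle A,\tilde W\odot O\rangle\le k(\epsilon)\,r+\frac s2\big((\nu_r+1)-k(\epsilon)(\nu_r-1)\big).$$
The coefficient of $s$ is negative by Step 3. Since $k$ is continuous on a compact interval, one sufficiently large $s$ makes the right side negative for every permitted $\epsilon$. Fix this $s$.

**Step 5: Stability along the trajectory.** Suppose $M_1,\dots,M_t\in\mathcal K_\tau(A)$. As $\tau\to0$, the matrices $O_1,\dots,O_t$ approach $O$ uniformly. The matrix $\hat V_t$ is a convex combination of their entrywise squares. It therefore approaches $O\odot O$, uniformly in $t$, $\mu$ and $\beta$.

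No entry of $O$ vanishes, so $U_t$ is a continuous function of $(O_t,\hat V_t,\epsilon_t)$ near these values, including at $\epsilon_t=0$. Step 4 and compactness give (7) for sufficiently small $\tau$ and $\gamma$, with $u=\sqrt r$. Lemma 13 proves (b). ∎

## Appendix G. Proof of Theorem 10

An approximate orthogonalization is continuous at full-rank matrices and unchanged by positive scaling. Near the matrices used below, exact orthogonalization is the case $\phi(x)=\min\{1,256x\}$.

**Step 1: The variant without signs.** Use $S$, $O$ and $A$ from Appendix F with $r=64$ and $s=199$. The singular values of $A$ are 200, once, and 1, with multiplicity 63. Hence $\|A\|_F<256$. For some $a,b\in[1/2,3/2]$,
$$\Phi(A)=bO+(a-b)J/64=bS/8+(a+b)J/64.$$
This matrix has sign pattern $S$, and its entries have magnitude at least $(7b-a)/64\ge1/32$. So $X=\Phi(A)\oslash(|\Phi(A)|+\epsilon J)$ differs from $S$ by at most $32\epsilon$ in each entry.

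The entries of $A$ are positive and sum to 12800. By (12) and $\langle J,S\rangle=-512$,
$$\langle A,S\rangle=496-8\cdot199=-1096.$$
For $0\le\epsilon\le10^{-3}$, it follows that $\langle A,X\rangle\le-1096+409600\epsilon<0$. Step 5 of Appendix F now applies with $\Phi(A)$ in place of $O$, and gives divergence.

**Step 2: The sign variant.** In dimension 8, let
$$S=J-2I+2e_1e_1^T,\qquad A=S+1000\,e_1e_1^T.$$
Every matrix in $\mathcal K_{1/2}(A)$ has sign pattern $S$. On the span of $e_1$ and $(\mathbf 1-e_1)/\sqrt7$, the matrix $S$ acts as
$$\begin{pmatrix}1&\sqrt7\\ \sqrt7&5\end{pmatrix},$$
with eigenvalues $3\pm\sqrt{11}$. On the orthogonal complement it acts as $-2I$. Since $\|S\|_F=8$, all normalized singular values exceed $1/256$.

The unit eigenvector for $3+\sqrt{11}$ has squared first coordinate $(1-2/\sqrt{11})/2<1/5$. The one for $3-\sqrt{11}<0$ has squared first coordinate above $4/5$. Thus $O=\Phi(S)$ satisfies
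$$O_{11}\le\tfrac15\cdot\tfrac32-\tfrac45\cdot\tfrac12=-\tfrac1{10},\qquad|O_{ij}|\le\tfrac32\le15|O_{11}|.$$

If $M_1,\dots,M_t\in\mathcal K_{1/2}(A)$, then $U_t$ is a positive multiple of $X=O\oslash(|O|+\epsilon_tJ)$. The function $x\mapsto x/(x+\epsilon_t)$ is increasing and concave and vanishes at zero. Hence $|X_{ij}|\le15|X_{11}|$, with $X_{11}<0$. It follows that
$$\langle A,X\rangle\le(64\cdot15-1000)|X_{11}|=-40|X_{11}|\le-\tfrac13\|X\|_F.$$
Lemma 13 applies with $\tau=1/2$, $\gamma=1/3$ and $u=\sqrt8$.

**Step 3: Newton–Schulz is covered.** Muon uses the fifth iterate of
$$f(x)=3.4445x-4.7750x^3+2.0315x^5.$$
The equation $f'(x)=0$ is quadratic in $x^2$. Its positive roots give a local maximum near $0.5545$, with value below $1.21$, and a local minimum near $1.0501$, with value above $0.68$. Also $f(1.21)<1$, and $f(x)\ge3x$ on $[0,0.3]$. Therefore
$$\min\{3x,0.68\}\le f(x)\le1.21\qquad\text{for }x\in[0,1.21].$$
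The fifth iterate lies between $\min\{243x,0.68\}$ and $1.21$. It thus maps $[1/256,1]$ into $[0.68,1.21]\subset[1/2,3/2]$. ∎
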